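# Order-Optimal Cache-Aided Coded Multicast for Linearly Correlated Sources with Arbitrary Popularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Correlation among library files reduces the load of a broadcast caching network, but existing optimality guarantees concern small networks or symmetric libraries. We derive upper and lower bounds on the optimal expected rate $R^*$ for memoryless libraries, long files, and i.i.d. requests with an arbitrary distribution. When the files are linear functions of a common pool of uniform bits, our achievable rate is at most $\min\{15.1R^*,\ 5.21R^*+2\}$ at the same cache size. When each such file is also corrupted by independent additive noise, it is at most $21R^*+4$. These constants hold for all numbers of files and receivers, and against all schemes, including nonlinear ones. For a general joint distribution, the guarantee is $21\kappa R^*+4$, where $\kappa$ is a parameter of that distribution.

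## I. Introduction

Coded multicast lets one transmission serve many receivers that have cached different content [2], [3]. For independent files, the optimal expected rate is known within a constant factor under nonuniform popularity [4], [5], and within a factor close to two under uniform popularity [6].

Hassanzadeh, Tulino, Llorca and Erkip [1] extended the problem to correlated files. Their main theorem bounds the expected rate of a scheme that substitutes correlated packets for requested ones and then sends uncoded refinements. The bound uses only pairwise correlations, and order-optimality was left open.

Later work compressed the library before placement, using reference files [7] or Gray–Wyner coding [8]. The optimality results of [8] concern two files, or three files and two receivers. General inner and outer bounds appear in [9], with a constant gap for independent, equally popular files. Libraries assembled symmetrically from shared blocks are studied in [10], [11], and [11] proves optimality in several regimes under uncoded placement. For the library of all scalar linear combinations of independent files, [12] determines the worst-case rate within a factor of about two. Unequal sizes already cause difficulty for independent files, where the worst-case bounds of [13] differ by a logarithmic factor.

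We propose Layered Reference caching and Coded Multicast delivery (LR/CM). Receivers cache nested layers of jointly compressed references, and each request is delivered as a sequence of refinements, one per layer, using coded multicast. We bound the rate of LR/CM and prove a converse, both for every memoryless library. Our main result is that LR/CM is within a factor $15.1$ of optimal for every *linear* library, demand distribution and cache size. This class contains arbitrary patterns of shared packets, arbitrary linear dependencies and unequal file sizes. To our knowledge, no constant gap was known for it. We also obtain a constant factor, up to an additive constant, for noisy versions of such libraries. For general libraries our factor depends on the source.

Several ingredients come from earlier work. The XOR delivery is that of [3], and caching all files at the same symbol positions is used in [12]. The converse starts from [6, Lemma 2]. It then applies Han's inequality layer by layer, as in multilevel diversity coding [14]; related inequalities are used for caching in [15]. The purely multiplicative bound uses the Brascamp–Lieb inequality on finite groups [16], [17]. The new step is to sample the references from a fixed-point decomposition of the demand distribution. A single quantity then bounds the optimum from below and controls both the memory and the rate of the scheme.

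Sec. II gives the model. Sec. III presents LR/CM and states its performance. Sec. IV compares it with [1], and Sec. V concludes. The longer proofs are in the appendices.

## II. Network Model and Problem Formulation

**Notation:** We write $[n]=\{1,\dots,n\}$, $a^+=\max\{a,0\}$, $W_{\mathcal S}=(W_f)_{f\in\mathcal S}$ and $\langle x,h\rangle=\sum_f x(f)h_f$. An entropy involving a random index set or a randomly chosen function is evaluated for each realization, and $\mathbb E$ averages the result. Throughout,
$$c=(1-e^{-2})^{-1}<1.157 .$$

A sender holds $m$ files $W_1,\dots,W_m$. Each has $F=Tb$ bits, arranged in $T$ blocks of $b$ bits. The $m$-tuples of blocks at the $T$ positions are i.i.d. copies of $\mathsf W=(\mathsf W_1,\dots,\mathsf W_m)\in(\mathbb F_2^b)^m$, whose law is arbitrary. Binary symbols, as in [1], correspond to $b=1$. Larger $b$ allows dependence between different bit positions. Entropies are measured in units of $b$ bits, so $H(\mathsf W_f)\le1$.

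The sender reaches $n$ receivers over a noiseless shared link. Their requests $\mathbf f=(f_1,\dots,f_n)$ are i.i.d. with law $\mathbf q$ and independent of the library. A scheme with cache size $M>0$ has three components.

- **Cache Encoder:** Before the requests are made, it gives receiver $u$ a string $Z_u$ of $\lfloor MF\rfloor$ bits, which may be any function of the library.
- **Multicast Encoder:** It maps $\mathbf f$ and the library to a variable-length codeword $X_{\mathbf f}$.
- **Multicast Decoders:** Receiver $u$ estimates $W_{f_u}$ from $(\mathbf f,X_{\mathbf f},Z_u)$.

**Definition 1.** A rate $R$ is achievable if, along a sequence of schemes with $T\to\infty$, the error probability vanishes for every demand and the expected codeword length is at most $(R+o(1))F$. The infimum of achievable rates is $R^*(M)$.

As in [8], errors and lengths are averaged over the library. A supremum over library realizations, as written in [1], would not permit compression of a source with full support.

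**Definition 2.** A library is *linear* if $\mathsf W$ is uniform on a subspace $\mathcal L\subseteq(\mathbb F_2^b)^m$. It *has common parts* if, for all $f$ and $\mathcal S$, there is a variable $\mathsf V$ that is both a function of $\mathsf W_f$ and a function of $\mathsf W_{\mathcal S}$, with $H(\mathsf W_f|\mathsf V)=H(\mathsf W_f|\mathsf W_{\mathcal S})$.

The second property says that the common information of [18] equals the mutual information. It holds for independent files with any laws. It also holds for linear libraries, even with $\mathsf W_{\mathcal S}$ replaced by an arbitrary linear function of $\mathsf W$. Indeed, if the bits of the two variables span spaces $A$ and $B$ of linear forms on $\mathcal L$, let $\mathsf V$ consist of the forms in $A\cap B$, and use $\dim A-\dim(A\cap B)=\dim(A+B)-\dim B$.

## III. Layered Reference Caching and Coded Multicast Delivery (LR/CM)

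The following instance of the scheme in [12] shows what pairwise correlations miss.

**Example 1.** The library consists of two independent uniform files and their XOR, with $n=2$ and $M=1$. Any two files are independent. Receiver 1 caches the first halves of two files, and receiver 2 caches their second halves. Each can then compute half of all three files. One XOR of half-files serves any demand, at rate $1/2$.

LR/CM applies this idea to a chain of references that are cached with decreasing probabilities.

**Definition 3.** A *design* consists of an integer $J\ge1$ and:

- finite-valued variables $\mathsf Q$ (time sharing), $\mathsf C$ (the core) and $\mathsf U_0,\dots,\mathsf U_J$ (the layers), jointly distributed with $\mathsf W$. Here $\mathsf Q$ is independent of $\mathsf W$, $(\mathsf Q,\mathsf C)$ is a function of $\mathsf U_0$, and each $\mathsf U_{k-1}$ is a function of $\mathsf U_k$;
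- for $f\in[m]$ and $k\in[J]$, a *description* $\mathsf V_{f,k}$ that is a function of $\mathsf U_k$;
- probabilities $1\ge p_1\ge\dots\ge p_J>0$ and thresholds $\theta_0\ge\dots\ge\theta_J=0$.

The design is *feasible* if
$$H(\mathsf C|\mathsf Q)+\sum_{k=1}^Jp_kH(\mathsf U_k|\mathsf U_{k-1})\le M.\tag{1}$$
Its *residual lengths*, which are nonincreasing in $k=0,\dots,J$, are
$$\ell_f(k)=H(\mathsf V_{f,k+1},\dots,\mathsf V_{f,J},\mathsf W_f\mid\mathsf U_0,\mathsf V_{f,1},\dots,\mathsf V_{f,k}).$$

### A. Layered Cache Encoder

The sender generates the auxiliary variables position by position, and the $\mathsf Q$-sequence is known to everyone. Set $p_0=1$ and $p_{J+1}=0$. Divide the positions into segments indexed by $\mathbf j\in\{0,\dots,J\}^n$, where segment $\mathbf j$ occupies a fraction $\prod_u(p_{j_u}-p_{j_u+1})$.

Each segment is compressed separately. By the Slepian–Wolf theorem [19], an i.i.d. $\mathsf A$-sequence has a *bin index* of rate $H(\mathsf A|\mathsf B)+\eta$, for any $\eta>0$, from which a decoder holding the $\mathsf B$-sequence recovers it with vanishing error. The index is computed from the $\mathsf A$-sequence alone. We suppress $\eta$ and rounding in the description.

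On segment $\mathbf j$, receiver $u$ stores the bin index of $\mathsf C$ given $\mathsf Q$. It also stores the bin index of $\mathsf U_k$ given $\mathsf U_{k-1}$ for $1\le k\le j_u$. The memory used is the left side of (1).

### B. Layered Coded Multicast Encoder

The sender first broadcasts the bin index of $\mathsf U_0$ given $(\mathsf Q,\mathsf C)$. Receiver $u$ can then recover $\mathsf U_{j_u}$ on segment $\mathbf j$.

*1) Packet formation.* For each file $f$ and each segment, the sender runs an initially empty queue. At step $k=1,\dots,J$, it appends the bin index of $\mathsf V_{f,k}$ given $(\mathsf U_0,\mathsf V_{f,1},\dots,\mathsf V_{f,k-1})$, whose rate is $\ell_f(k-1)-\ell_f(k)$. It then removes a *level-$k$ packet* of rate $\theta_{k-1}-\theta_k$, padded with zeros if necessary. This packet is a function of $\mathsf U_k$ on the segment.

*2) Coded multicast.* For $\mathcal I\subseteq[n]$, let $P_{f,k,\mathcal I}$ concatenate the level-$k$ packets of file $f$ over the segments with $\{u:j_u\ge k\}=\mathcal I$. Every receiver in $\mathcal I$ can compute it. For each $k$ and each nonempty $\mathcal I$, the sender transmits
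$$\bigoplus_{u\in\mathcal I}P_{f_u,k,\mathcal I\setminus\{u\}} .\tag{2}$$

*3) Final refinement.* On each segment, receiver $u$ is sent what remains in the queue of $f_u$. It is also sent the bin index of $\mathsf W_{f_u}$ given $\mathsf U_0$ and the descriptions of that file.

### C. Random Reference Selection

The layers used in our optimality proofs are drawn as follows. Take $J=\lceil n/2\rceil$. A *split* of $\mathbf q$ is a tuple $x=(x_1,\dots,x_J)$ of distributions on $[m]$ with $\sum_kx_k=J\mathbf q$. Let $\mathcal X$ be the polytope of splits.

Given $x\in\mathcal X$ and $\mu>0$, put $s_k=\max\{k,1/\mu\}$. In round $k=1,\dots,J$, independently of the other rounds:

1. Choose $\nu_k\in\{\lfloor\mu s_k\rfloor,\lceil\mu s_k\rceil\}$ at random with mean $\mu s_k$. Note that $\nu_k\ge1$.
2. Draw $\nu_k$ file indices independently from $x_k$.

Let $\mathcal S_k$ be the set of indices drawn in the first $k$ rounds, with $\mathcal S_0=\emptyset$. For a function $\mathsf C$ of $\mathsf W$, define
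$$G(x,\mu|\mathsf C)=\sum_{k=1}^J\frac1{s_k}\,\mathbb E\,H(\mathsf W_{\mathcal S_k}\mid\mathsf W_{\mathcal S_{k-1}},\mathsf C).\tag{3}$$
We write $G(x,\mu)$ when $\mathsf C$ is constant. This is the memory needed to cache the new information of each round $k$ with probability $1/s_k$.

### D. Performance of LR/CM

**Theorem 1.** For every library, $R^*(M)\le R_{\rm L}(M)$, where $R_{\rm L}(M)$ is the infimum over feasible designs of
$$H(\mathsf U_0|\mathsf Q,\mathsf C)+\sum_{k=1}^J\Big(\frac1{p_k}-1\Big)(\theta_{k-1}-\theta_k)+n\sum_{f=1}^mq_f\max_{0\le k\le J}\big(\ell_f(k)-\theta_k\big).\tag{4}$$

*Proof.* Receiver $u$ computes $P_{f_u,k,\mathcal I}$ when $u\in\mathcal I$. Otherwise it obtains this string from transmission (2) for $\mathcal I\cup\{u\}$, whose other terms it knows. After the final refinement it has all the bin indices of its file, and it decodes the descriptions and the file in order.

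The initial broadcast gives the first term of (4). The level-$k$ transmissions have rate
$$(\theta_{k-1}-\theta_k)\sum_{i=1}^n\binom ni p_k^{\,i-1}(1-p_k)^{n-i+1}\le(\theta_{k-1}-\theta_k)\frac{1-p_k}{p_k}.$$
The queue length satisfies $B_0=0$ and $B_k=\big(B_{k-1}+\ell_f(k-1)-\ell_f(k)-\theta_{k-1}+\theta_k\big)^+$. Hence $B_J=\max_{0\le k\le J}(\ell_f(k)-\ell_f(J)-\theta_k)$. Adding the last bin index, of rate $\ell_f(J)$, and averaging over the requests gives the third term.

The suppressed slack adds $O(\eta)$ to the memory and the rate. To meet the cache size, use the scheme on a fraction $1-O(\eta)$ of the positions and send the remaining requested blocks uncoded. No length depends on the $\mathsf Q$-sequence or on the sender's randomness. Both can therefore be fixed so that the sum of the error probabilities over all demands vanishes. Finally, let $\eta\to0$. ∎

**Theorem 2.** For every library, every $x\in\mathcal X$ and every $\mu>0$,
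$$R^*(M)\ge\frac{G(x,\mu)-M}{c\mu}.$$

*Proof.* See Appendix A. ∎

To treat general libraries, define the entropy of the best prediction error,
$$\varepsilon_f(\mathcal S)=\min_\varphi H\big(\mathsf W_f\oplus\varphi(\mathsf W_{\mathcal S})\big).$$
Let $\kappa\ge1$ be the least number with $\varepsilon_f(\mathcal S)\le\kappa H(\mathsf W_f|\mathsf W_{\mathcal S})$ for all $f$ and $\mathcal S$. It is finite because the two entropies vanish together.

**Theorem 3.** The following hold for all $n$, $m$, $b$, $\mathbf q$ and $M>0$.

(a) If the library is linear, then $R_{\rm L}(M)\le15.1\,R^*(M)$.

(b) If the library has common parts, then $R_{\rm L}(M)\le5.21\,R^*(M)+2$.

(c) If $\mathsf W_f=\mathsf Y_f\oplus\mathsf N_f$ for all $f$, where $\mathsf Y$ and $\mathsf N$ are independent libraries with common parts, then $R_{\rm L}(M)\le21\,R^*(M)+4$.

(d) For every library, $R_{\rm L}(M)\le21\,\kappa\,R^*(M)+4$.

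*Proof.* See Appendix B. ∎

**Remark 1.** Part (c) covers a linear library whose files receive independent noises with arbitrary laws. Examples are clusters of noisy copies of uniform originals, with any cluster sizes and crossover probabilities.

**Remark 2.** Suppose $b=1$ and every nonzero $H(\mathsf W_f|\mathsf W_{\mathcal S})$ is at least $\delta_0\in(0,1]$. Then $\kappa\le\frac12\log_2(2e/\delta_0)$. To see this, use $2y\le h_2(y)\le y\log_2(e/y)$ for the binary entropy on $[0,1/2]$. If the conditional entropy is $H>0$, the best predictor errs with probability at most $H/2$. Its error therefore has entropy at most $\frac H2\log_2(2e/H)$.

## IV. Comparisons and Discussions

The bound of [1, Theorem 1] depends on the library through a threshold $\delta$ and a match matrix, which is determined by pairs of packets. No bound based on pairwise statistics can be order-optimal, even for linear libraries.

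To see this, let the files be the $m=2^n-1$ nonzero XOR combinations of $n$ independent uniform files, with uniform $\mathbf q$ and $M=n/2$. The pairwise statistics are those of $m$ independent files. Any valid bound based on them is thus at least the optimal rate for independent files. By [9, Corollary 1 and Remark 3], that rate is at least
$$\big(1-(1-1/m)^n\big)(m-nM)^+=(1-o(1))\,n\qquad(n\to\infty).$$
In Theorem 1, take $J=1$, constant $\mathsf U_0$, $\mathsf U_1=\mathsf W$, $\mathsf V_{f,1}=\mathsf W_f$, $p_1=1/2$ and $\theta_0=1$. This gives rate at most $1$, in agreement with [12]. On linear libraries, $R_{\rm L}$ can therefore be smaller than every pairwise bound by a factor $(1-o(1))n$. By Theorem 3(a), it never exceeds any achievable rate by a factor greater than $15.1$.

Theorem 1 also gives explicit bounds from pairwise information. Suppose each file $f$ has a reference $r(f)\in\mathcal A$ with $H(\mathsf W_f|\mathsf W_{r(f)})\le\delta$, and let $\mathcal A\subseteq\mathcal B\subseteq[m]$. Take constant $\mathsf U_0$, $\mathsf U_1=\mathsf W_{\mathcal A}$, $\mathsf U_2=\mathsf W_{\mathcal B}$ and $\theta=(1+\delta,\delta,0)$. Let $\mathsf V_{f,1}=\mathsf W_{r(f)}$, and let $\mathsf V_{f,2}$ be $\mathsf W_f$ for $f\in\mathcal B$ and constant otherwise. Then
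$$R_{\rm L}(M)\le\frac{1-p_1}{p_1}+\delta\,\frac{1-p_2}{p_2}+n\delta\sum_{f\notin\mathcal B}q_f$$
whenever $1\ge p_1\ge p_2>0$ and $p_1|\mathcal A|+p_2\delta|\mathcal B\setminus\mathcal A|\le M$. Refinements for files in $\mathcal B$ are multicast at a cost bounded independently of $n$, whereas [1] sends refinements uncoded. This two-layer case is close to the scheme of [7].

## V. Conclusion

We have determined the optimal expected rate within a factor $15.1$ for all linear libraries under arbitrary i.i.d. demands. This answers the order-optimality question of [1] for that class and, up to an additive constant, for its noisy versions. Whether the dependence on $\kappa$ can be removed for general sources remains open. The results are asymptotic in the file size, and we do not claim that the designs can be found or implemented in polynomial time.

## Appendix A: Proof of Theorem 2

Both appendices analyze an arbitrary fixed scheme. Moving one bit from each cache to the codeword does not change the asymptotic rate, so we assume $H(Z_u)<MT$. Define
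$$\hat R=\frac1T\Big(1+\mathbb E_{\mathbf f}\Big[H(X_{\mathbf f})+\sum_uH(W_{f_u}|X_{\mathbf f},Z_u)\Big]\Big)>0 .$$
A binary string of mean length $L$ has entropy at most $L+\log_2(e(L+1))$ bits. Together with Fano's inequality, this shows that $\limsup\hat R\le R$ along schemes achieving $R$. It therefore suffices to prove Theorems 2 and 3 with $\hat R$ in place of $R^*(M)$.

Let $\mathcal I_k$ be a uniformly random set of $k$ receivers, and put
$$g_k(f|\mathcal S)=\frac1T\,\mathbb E\,H(W_f\mid Z_{\mathcal I_k},W_{\mathcal S}).$$
This quantity does not increase when $k$ or $\mathcal S$ grows.

**Lemma 1.** Let $x\in\mathcal X$, and let $d_k\sim x_k$ be independent. Then
$$\sum_{k=1}^J\mathbb E\,g_k(d_k|\{d_1,\dots,d_{k-1}\})\le c\hat R.$$

*Proof.* We first recall the argument of [6, Lemma 2]. Fix a demand and distinct receivers $u_1,\dots,u_r$. Let $A_i$ consist of the caches of $u_1,\dots,u_i$ and the files requested by $u_1,\dots,u_{i-1}$. Then
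$$H(W_{f_{u_i}}|A_i)\le I(W_{f_{u_i}};X_{\mathbf f}|A_i)+H(W_{f_{u_i}}|X_{\mathbf f},Z_{u_i}).$$
Since $A_{i+1}$ contains $(A_i,W_{f_{u_i}})$, the mutual informations sum to at most $H(X_{\mathbf f})$. Thus
$$\sum_{i=1}^rH(W_{f_{u_i}}|A_i)\le H(X_{\mathbf f})+\sum_uH(W_{f_u}|X_{\mathbf f},Z_u).\tag{5}$$

Now give the receivers i.i.d. uniform labels in $[J]$, independently of the $d_k$. For each label $k$ that occurs, the first receiver with that label is its representative and requests $d_k$. The other receivers with that label request fresh samples from $x_k$. Finally, apply an independent uniform permutation to the receivers. Because $x$ is a split, the requests are i.i.d. with law $\mathbf q$.

Apply (5) to the representatives in increasing order of label. If the $i$th representative has label $k$, then $i\le k$, and the earlier representatives request files in $\{d_1,\dots,d_{k-1}\}$. Averaged over the permutation, its term is therefore at least $Tg_k(d_k|\{d_1,\dots,d_{k-1}\})$.

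Label $k$ is absent with probability
$$(1-1/J)^n\le(1-1/J)^{2J-1}\le e^{-2},$$
where we used $-\ln(1-y)\ge2y/(2-y)$. This event is independent of $d_1,\dots,d_J$. Taking expectations in (5) proves the lemma. ∎

**Lemma 2.** Let $\mathsf C$ be a function of $\mathsf W$, and let $C$ be its sequence of $T$ values. For all $x\in\mathcal X$ and $\mu>0$,
$$G(x,\mu|\mathsf C)\le\frac1{nT}\sum_uH(Z_u|C)+c\mu\hat R.$$

*Proof.* For $j=0,\dots,n$, let $\phi_j(\mathcal S)=\frac1T\mathbb E\,H(Z_{\mathcal I_j}|C,W_{\mathcal S})$. Revealing the caches in random order shows that the increments in $j$ are nonnegative and nonincreasing. Extend $\phi_s$ to real $s$ by linear interpolation, with $\phi_s=\phi_n$ for $s\ge n$. The extension is concave and vanishes at $0$. Hence $\phi_s/s$ is nonincreasing in $s$, which is Han's inequality.

For integers $k\le j\le n$,
$$\phi_j(\mathcal S)-\phi_j(\mathcal S\cup\{f\})=\frac1T\mathbb E\,I(Z_{\mathcal I_j};W_f|C,W_{\mathcal S})\ge H(\mathsf W_f|\mathsf C,\mathsf W_{\mathcal S})-g_k(f|\mathcal S).$$
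By interpolation, the inequality between the outer expressions holds for every real $j\ge k$.

Apply it with $j=s_k$ to each successive draw of round $k$. Let $d_i$ be the first draw of round $i$. Each draw of round $k$ has law $x_k$ and is independent of $d_1,\dots,d_{k-1}$, all of which are already in the conditioning set. The number of draws is independent of their values and has mean $\mu s_k$. Therefore
$$\mathbb E\big[\phi_{s_k}(\mathcal S_{k-1})-\phi_{s_k}(\mathcal S_k)\big]\ge\mathbb E\,H(\mathsf W_{\mathcal S_k}|\mathsf W_{\mathcal S_{k-1}},\mathsf C)-\mu s_k\,\mathbb E\,g_k(d_k|\{d_1,\dots,d_{k-1}\}).$$
Divide by $s_k$ and sum over $k$. By Lemma 1, the right side is at least $G(x,\mu|\mathsf C)-c\mu\hat R$. Since $\phi_{s_{k+1}}(\mathcal S_k)/s_{k+1}\le\phi_{s_k}(\mathcal S_k)/s_k$, the left side is at most $\phi_{s_1}(\emptyset)/s_1\le\phi_1(\emptyset)$. ∎

For constant $\mathsf C$, Lemma 2 gives
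$$G(x,\mu)\le M+c\mu\hat R,\tag{6}$$
which proves Theorem 2.

## Appendix B: Proof of Theorem 3

### A. Choosing the Split

Let $h_f(k)\ge0$ be nonincreasing in $k\in[J]$, and define
$$\Gamma(h)=\max_{x\in\mathcal X}\sum_k\langle x_k,h(k)\rangle.$$
By duality for this transportation problem, there are numbers $t_k$ and $\beta_f$ with
$$h_f(k)\le t_k+\beta_f,\qquad\sum_kt_k+J\sum_fq_f\beta_f=\Gamma(h).\tag{7}$$
We may take $t_k=\max_f(h_f(k)-\beta_f)$, which is nonincreasing in $k$. Subtracting $t_J$ from every $t_k$ and adding it to every $\beta_f$ preserves (7). We can thus assume $t_1\ge\dots\ge t_J=0$, and then $\beta_f\ge h_f(J)\ge0$.

A *random core* is a function $\mathsf C$ of $\mathsf W$ chosen at random from a finite family, independently of the library and of the draws.

**Lemma 3.** For every random core and every $\mu>0$, there is a split $x$ such that the array $h_f(k)=\mathbb E\,H(\mathsf W_f|\mathsf C,\mathsf W_{\mathcal S_k})$ satisfies
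$$\Gamma(h)\le\mathbb E\,G(x,\mu|\mathsf C)/\mu.$$

*Proof.* The array $h$ is a polynomial function of $x$. Map $x$ to the set of maximizers in the definition of $\Gamma(h)$. This correspondence on $\mathcal X$ has nonempty convex values and a closed graph. Kakutani's theorem gives a fixed point $x$, for which $\Gamma(h)=\sum_k\langle x_k,h(k)\rangle$.

Fix $k$ and imagine continuing round $k$ indefinitely. Let $a_i$ be the expected entropy of the block of its $i$th drawn file, given the core and the blocks of all files drawn earlier. The draws are i.i.d. and conditioning reduces entropy, so $a_i$ is nonincreasing. Put $i_0=\lfloor\mu s_k\rfloor+1$, so that $\nu_k\le i_0\le\nu_k+1$. Then
$$\mathbb E\,H(\mathsf W_{\mathcal S_k}|\mathsf W_{\mathcal S_{k-1}},\mathsf C)=\mathbb E\sum_{i\le\nu_k}a_i\ge\mu s_ka_{i_0}\ge\mu s_k\,\mathbb E\,a_{\nu_k+1}=\mu s_k\langle x_k,h(k)\rangle .$$
Divide by $\mu s_k$ and sum over $k$. ∎

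### B. From the Split to a Design

Use the split of Lemma 3, and let $\mathsf Q$ record the choice of core and all the draws. With $k_0=\min\{J,\lfloor1/\mu\rfloor\}$, set
$$\mathsf U_k=\big(\mathsf Q,\mathsf C,\mathsf W_{\mathcal S_{\max\{k,k_0\}}}\big),\qquad0\le k\le J.\tag{8}$$

**Lemma 4.** Suppose $\Delta=M-\mathbb E\,H(\mathsf C)>0$ and $\mathbb E\,G(x,\mu|\mathsf C)\le3\Delta$. Suppose also that the layers (8) have descriptions with $\ell_f(k)\le\alpha H(\mathsf W_f|\mathsf U_k)$ for all $f$ and $k\ge1$, where $\alpha\ge1$. Then, for every $t\ge0$, there is a feasible design for which (4) is at most
$$\frac{9\alpha\Delta}{\mu}+2t+n\sum_fq_f(\ell_f(0)-t)^+ .\tag{9}$$

*Proof.* Define $\lambda$ by $\lambda\Delta=\sum_kH(\mathsf U_k|\mathsf U_{k-1})/k$. We have $s_k=1/\mu$ for $k\le k_0$ and $s_k=k$ for $k>k_0$, so
$$\mathbb E\,G(x,\mu|\mathsf C)=\mu H(\mathsf U_0|\mathsf Q,\mathsf C)+\lambda\Delta.$$
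Thus $0\le\lambda\le3$, and the first term of (4) is at most $(3-\lambda)\Delta/\mu$. Put $\bar\lambda=\max\{\lambda,2\}$ and $p_k=1/(\bar\lambda k)$. Then (1) holds.

Take $t_k$ and $\beta_f$ from (7) for the array of Lemma 3. Set $\theta_0=t$ and $\theta_k=\min\{t,\alpha t_k\}$ for $k\ge1$. Summation by parts shows that the second term of (4) equals
$$(\bar\lambda-1)\theta_0+\bar\lambda\sum_{k\ge1}\theta_k\le2t+\alpha\bar\lambda\sum_kt_k .$$
For $k\ge1$ we have both $\ell_f(k)\le\ell_f(0)$ and $\ell_f(k)\le\alpha h_f(k)\le\alpha(t_k+\beta_f)$. Hence
$$\max_{0\le k\le J}(\ell_f(k)-\theta_k)\le\alpha\beta_f+(\ell_f(0)-t)^+ .$$
Since $n\le\bar\lambda J$, the terms involving $t_k$ and $\beta_f$ contribute at most $\alpha\bar\lambda\Gamma(h)\le3\alpha\bar\lambda\Delta/\mu$ to (4).

It remains to check that $3-\lambda+3\alpha\bar\lambda\le9\alpha$. For $\lambda\le2$, the left side is at most $3+6\alpha$. For $2\le\lambda\le3$, it is increasing in $\lambda$ and equals $9\alpha$ at $\lambda=3$. ∎

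### C. Proof of Parts (b), (c) and (d)

In these three parts the core is constant, so $\Delta=M$.

*Part (b).* Choose $\mu=2M/(c\hat R)$. By (6), $G(x,\mu)\le3M$ for every split. For each value of $\mathsf Q$, let $\mathsf V_{f,k}$ be the common part of $\mathsf W_f$ and $\mathsf U_k$. All descriptions of file $f$ are functions of $(\mathsf Q,\mathsf W_f)$. Therefore
$$\ell_f(0)=H(\mathsf W_f|\mathsf U_0),\qquad\ell_f(k)\le H(\mathsf W_f|\mathsf Q,\mathsf V_{f,k})=H(\mathsf W_f|\mathsf U_k)\quad(k\ge1).\tag{10}$$
Lemma 4 with $\alpha=t=1$ gives $R_{\rm L}(M)\le\frac92c\hat R+2\le5.21\hat R+2$.

*Part (c).* The library $\widetilde{\mathsf W}_f=(\mathsf Y_f,\mathsf N_f)$ has common parts, obtained by pairing those of $\mathsf Y$ and $\mathsf N$. Keeping the same unit of entropy, $H(\widetilde{\mathsf W}_f)\le2$. A sum of independent variables has at least the entropy of either summand, so
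$$H(\widetilde{\mathsf W}_{\mathcal S})=H(\mathsf Y_{\mathcal S})+H(\mathsf N_{\mathcal S})\le2H(\mathsf W_{\mathcal S}).$$
With the convention $1/s_{J+1}=0$, definition (3) can be rewritten as
$$G(x,\mu)=\sum_k\Big(\frac1{s_k}-\frac1{s_{k+1}}\Big)\mathbb E\,H(\mathsf W_{\mathcal S_k}).$$
The coefficients are nonnegative, so the corresponding quantity for $\widetilde{\mathsf W}$ satisfies $\widetilde G\le2G$. For $\mu=M/(2c\hat R)$, inequality (6) gives $\widetilde G\le3M$ for every split.

Lemmas 3 and 4 do not involve the fixed scheme, so they apply to $\widetilde{\mathsf W}$. With (10), $\alpha=1$ and $t=2$, they give a design of rate at most $18c\hat R+4\le21\hat R+4$. This is also a feasible design for $\mathsf W$. Its residual lengths are no larger, because $\mathsf W_f$ is a function of $\widetilde{\mathsf W}_f$.

*Part (d).* Choose $\mu$ as in part (b), and fix $f$. For each value of $\mathsf Q$, let $\widehat{\mathsf W}_k$ be a predictor attaining $\varepsilon_f(\mathcal S_{\max\{k,k_0\}})$. It is a function of $\mathsf U_k$, and
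$$e_k:=H(\mathsf W_f\oplus\widehat{\mathsf W}_k|\mathsf Q)\le\min\{1,\ \kappa H(\mathsf W_f|\mathsf U_k)\}.$$
Mark level $0$. Proceeding upward, mark level $k$ if $e_k\le e_i/2$, where $i$ is the preceding marked level. For $k\ge1$, let $\mathsf V_{f,k}=\widehat{\mathsf W}_k$ if $k$ is marked, and let it be constant otherwise.

For any $k$, let $i$ be the last marked level not exceeding $k$. The conditioning in $\ell_f(k)$ determines $\widehat{\mathsf W}_i$. Given this prediction, the prediction errors at the marked levels $j\ge i$ determine $\mathsf W_f$ and all later descriptions. Hence
$$\ell_f(k)\le\sum_{j\ge i,\ j\text{ marked}}e_j\le2e_i\le4e_k,$$
and $\ell_f(0)\le2e_0\le2$. Lemma 4 with $\alpha=4\kappa$ and $t=2$ gives $R_{\rm L}(M)\le18c\kappa\hat R+4\le21\kappa\hat R+4$.

### D. Proof of Part (a)

To remove the additive constant, we need a core that predicts each file nearly as well as the given caches do and still leaves enough memory for the layers. Put
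$$z_f=g_1(f|\emptyset)=\frac1{nT}\sum_uH(W_f|Z_u).$$

**Lemma 5.** For a linear library, there is a random linear core with $\Delta=M-\mathbb E\,H(\mathsf C)>0$ such that
$$\mathbb E\,H(\mathsf W_f|\mathsf C)\le2z_f\ \text{ for all }f,\qquad\frac1{nT}\sum_u\mathbb E\,H(Z_u|C)\le2\Delta .$$

*Proof.* For a subspace $K\subseteq\mathcal L$, let $\mathsf C_K$ be the coset of $\mathsf W$ modulo $K$. Choose the law of $K$ to minimize $\mathbb E\,H(\mathsf C_K)$ subject to $\mathbb E\,H(\mathsf W_f|\mathsf C_K)\le2z_f$ for all $f$. This is a finite linear program, and $K=\{0\}$ is feasible. Let $w_f\ge0$ be optimal multipliers.

For a random element $Y$ of any power $\mathcal L^r$, let $Y_f$ be its sequence of $f$th components, and put
$$\Psi(Y)=H(Y)-\sum_fw_fH(Y_f).$$
Define conditional versions using conditional entropies. Let $\Psi^*$ be the maximum of $\Psi$ over all laws on $\mathcal L$.

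*Step 1: the maximum is attained on a subspace.* This is the finite-group Brascamp–Lieb theorem [16], [17], and we include the standard doubling proof. Since $H(Y_f,Y_f')\ge H(Y_f)+H(Y_f'|Y)$, any pair satisfies
$$\Psi(Y,Y')\le\Psi(Y)+\Psi(Y'|Y).$$
In particular, $\Psi\le T\Psi^*$ on $\mathcal L^T$.

By compactness, choose a maximizer $Y$ on $\mathcal L$ of largest entropy, and let $Y'$ be an independent copy. Then
$$2\Psi^*=\Psi(Y,Y')=\Psi(Y\oplus Y',Y')\le\Psi(Y\oplus Y')+\Psi^*.$$
So $Y\oplus Y'$ is also a maximizer, and $H(Y\oplus Y')\le H(Y)=H(Y\oplus Y'|Y')$. It follows that $Y\oplus Y'$ is independent of $Y'$. The law of $Y$ is thus invariant under translation by differences of its support points, so it is uniform on a coset of a subspace. Consequently $\Psi^*=\max_K\Psi(\mathsf W|\mathsf C_K)$.

*Step 2: the free memory.* Every $K$ in the support of the optimal law minimizes
$$H(\mathsf C_K)+\sum_fw_fH(\mathsf W_f|\mathsf C_K)=H(\mathsf W)-\Psi(\mathsf W|\mathsf C_K),$$
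and therefore attains $\Psi^*$. Complementary slackness gives
$$\mathbb E\,H(\mathsf C_K)+2\langle w,z\rangle=H(\mathsf W)-\Psi^*.$$
Apply $\Psi\le T\Psi^*$ to the conditional laws of the library given $Z_u$, and average over $u$. Since $H(Z_u)<MT$, we obtain $H(\mathsf W)-\Psi^*<M+\langle w,z\rangle$. Hence
$$\Delta>\langle w,z\rangle\ge0.\tag{11}$$

*Step 3: the caches given the core.* Fix $K$ in the support. Let $Y$ have any law on $\mathcal L^T$, and let $N$ be independent and uniform on $K^T$. Then $\Psi(N)=T\Psi^*$, and
$$H(Y\oplus N)=H(Y\bmod K^T)+H(N),\qquad H(Y_f\oplus N_f)\le H(Y_f)+H(N_f).$$
The inequality $\Psi(Y\oplus N)\le T\Psi^*$ therefore yields $H(Y\bmod K^T)\le\sum_fw_fH(Y_f)$. Applied to the library given $Z_u$, this reads $H(C_K|Z_u)\le\sum_fw_fH(W_f|Z_u)$. Thus
$$H(Z_u|C_K)=H(Z_u)-TH(\mathsf C_K)+H(C_K|Z_u)\le T\big(M-H(\mathsf C_K)\big)+\sum_fw_fH(W_f|Z_u).$$
Divide by $T$ and average over $u$ and $K$. The right side becomes $\Delta+\langle w,z\rangle$, which is at most $2\Delta$ by (11). ∎

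Use this core with $\mu=\Delta/(c\hat R)$. Lemmas 2 and 5 give $\mathbb E\,G(x,\mu|\mathsf C)\le3\Delta$ for every split. For each value of $\mathsf Q$, the layers (8) are linear functions of $\mathsf W$. Common parts therefore exist and (10) holds. We may take $\alpha=1$, and $\ell_f(0)\le2z_f$.

Finally, consider the array equal to $z_f$ at $k=1$ and to zero at all later levels. Keeping only the first term in Lemma 1 shows that its value of $\Gamma$ is at most $c\hat R$. By (7), there is $\tau\ge0$ with
$$\tau+J\sum_fq_f(z_f-\tau)^+\le c\hat R.$$
Substituting $t=2\tau$ in (9) and using $n\le2J$, we obtain
$$R_{\rm L}(M)\le9c\hat R+4\tau+2n\sum_fq_f(z_f-\tau)^+\le13c\hat R\le15.1\hat R .$$
This completes the proof of Theorem 3. ∎

## References

[1] P. Hassanzadeh, A. Tulino, J. Llorca, and E. Erkip, "Cache-aided coded multicast for correlated sources," arXiv:1609.05831, 2016.

[2] M. A. Maddah-Ali and U. Niesen, "Fundamental limits of caching," *IEEE Trans. Inf. Theory*, 2014.

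[3] M. A. Maddah-Ali and U. Niesen, "Decentralized coded caching attains order-optimal memory-rate tradeoff," *IEEE/ACM Trans. Netw.*, 2015.

[4] M. Ji, A. M. Tulino, J. Llorca, and G. Caire, "Order-optimal rate of caching and coded multicasting with random demands," arXiv:1502.03124, 2015.

[5] J. Zhang, X. Lin, and X. Wang, "Coded caching under arbitrary popularity distributions," *IEEE Trans. Inf. Theory*, 2018.

[6] Q. Yu, M. A. Maddah-Ali, and A. S. Avestimehr, "Characterizing the rate-memory tradeoff in cache networks within a factor of 2," arXiv:1702.04563, 2017.

[7] P. Hassanzadeh, A. Tulino, J. Llorca, and E. Erkip, "Correlation-aware distributed caching and coded delivery," arXiv:1609.05836, 2016.

[8] P. Hassanzadeh, A. M. Tulino, J. Llorca, and E. Erkip, "Rate-memory trade-off for caching and delivery of correlated sources," arXiv:1806.07333, 2018.

[9] S. H. Lim, C.-Y. Wang, and M. Gastpar, "Information theoretic caching: The multi-user case," arXiv:1604.02333, 2016.

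[10] Q. Yang and D. Gündüz, "Centralized coded caching of correlated contents," arXiv:1711.03798, 2017.

[11] K. Wan, D. Tuninetti, M. Ji, and G. Caire, "On coded caching with correlated files," arXiv:1901.05732, 2019.

[12] K. Wan, H. Sun, M. Ji, D. Tuninetti, and G. Caire, "On optimal load-memory tradeoff of cache-aided scalar linear function retrieval," arXiv:2001.03577, 2020.

[13] J. Zhang, X. Lin, C.-C. Wang, and X. Wang, "Coded caching for files with distinct file sizes," in *Proc. IEEE ISIT*, 2015.

[14] J. R. Roche, R. W. Yeung, and K. P. Hau, "Symmetrical multilevel diversity coding," *IEEE Trans. Inf. Theory*, 1997.

[15] J. Hachem, N. Karamchandani, and S. Diggavi, "Coded caching for multi-level popularity and access," arXiv:1404.6563, 2014.

[16] M. Christ, "The optimal constants in Hölder–Brascamp–Lieb inequalities for discrete Abelian groups," arXiv:1307.8442, 2013.

[17] J. Bennett and E. Jeong, "Fourier duality in the Brascamp–Lieb inequality," arXiv:2011.13762, 2020.

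[18] P. Gács and J. Körner, "Common information is far less than mutual information," *Probl. Control Inf. Theory*, 1973.

[19] D. Slepian and J. K. Wolf, "Noiseless coding of correlated information sources," *IEEE Trans. Inf. Theory*, 1973.
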